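\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Cor}[theorem]{Corollary}
\newtheorem{Assumption}[theorem]{Assumption}
\newtheorem{Lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exam}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Markov Subsidy Rules in a Stackelberg Mean Field Game:\\ Sharp Long-Run Asymptotics for Small Noise and Adjustment Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a social planner who commits to an installation subsidy that depends only on time and current capacity, in the renewable energy Stackelberg mean field game of Campi and Wu. We take constant demand, a time-independent price function with a non-degenerate optimal capacity, and a large subsidy cap. As the adjustment cost vanishes, we compute the optimal long-run average cost over all such Markov rules, exactly to first order in the variance of the common noise. The answer depends on one parameter $\theta>0$. In this limit, Markov rules match history-dependent policies if and only if $\theta\ge1$, and time-homogeneous rules are optimal among Markov rules if and only if $9/16\le\theta\le1$. For an affine price and an uncapped subsidy, the formula holds at every noise level. The game is then linear-quadratic-Gaussian, yet affine rules are strictly suboptimal in the long run when the adjustment cost is small. The main tool is a sharp inequality between the variance of a scalar diffusion with arbitrary time-dependent Lipschitz drift and its covariance with the Ornstein--Uhlenbeck process driven by the same noise. We prove it by a contact-set argument and show that travelling-wave drifts approach equality.
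\end{abstract}

\section{Introduction}

Public support for renewable generation is often tied by a published formula to the capacity already in place. Such a rule is easy to announce and to monitor, but it cannot react to the way in which that capacity was reached. In the control of an ordinary diffusion this loses nothing, because a Markov drift can reproduce the marginal laws generated by an adapted one \cite{G1986}. Producers, however, look ahead. Their investment depends on future policy, and the best policy under commitment is then typically history-dependent, see \cite{KP1977,Wo2003}. It is natural to ask what the best rule without memory achieves, and what it looks like.

In this paper, we answer these questions, in an asymptotic regime, for the Stackelberg mean field game (MFG) of Campi and Wu \cite{CW2026}, which builds on \cite{ABBC2023}. A related subsidy problem with optimal entry times is solved in \cite{DPTT2026}. The planner of \cite{CW2026} controls a coupled forward-backward stochastic differential equation (FBSDE). Her problem is first posed over adapted subsidies, then restricted to Markov rules, and finally treated through an extended Hamilton--Jacobi--Bellman (HJB) system. Since the control of FBSDEs is in general time-inconsistent \cite{WYZ2024}, such a system describes an equilibrium between successive planners. It does not determine the value of commitment to a Markov rule, nor the cost of the restriction.

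Commitment to a memoryless feedback has been recognised as a nonclassical control problem since \cite{PC1979}. For stochastic Stackelberg games, \cite{BCS2015} derives a maximum principle for memoryless strategies that may also depend on the noise, \cite{HHHP2024} treats strategies that depend on the whole state path, and \cite{LMW2026} studies time-consistent equilibria. Optimality systems and Riccati equations for controllers with limited memory appear in \cite{TK2022}, while the theory of optimal simple rules usually optimises within a linear family \cite{CL1993}. On the other hand, Witsenhausen \cite{W1968} showed in a two-stage problem that linear controls need not be optimal when information is forgotten. Quantisation can do arbitrarily better there \cite{MS1999} and is optimal up to a constant factor \cite{GPS2013}; see \cite{LL2026,ZB2026} for recent work. We show that the same phenomenon occurs in the planner's problem, and that here the limiting value can be computed exactly. We are not aware of an earlier result of this kind for a continuous-time Stackelberg game.

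We begin by eliminating the backward equation. What remains is a static cost $\Psi$, minimised at a capacity $x_*$, and the covariance between the price $P$ and the accumulated common shock. The planner gains from making capacity move with this shock. A Markov rule can do so only by storing the shock in the capacity itself. Put $\theta=|P'(x_*)|/\Psi''(x_*)$. In suitable units, the long-run gain from a small common noise converges, as the adjustment cost vanishes, to $\theta^2$ for adapted policies, to $(2\sqrt\theta-1)_+^2$ for time-homogeneous rules, and to
\begin{align}\label{Edef}
\mathcal E(\theta)=
\begin{cases}
\left(\frac{32}{27}\right)^2\theta^3, & 0<\theta\le\frac9{16},\\[2pt]
(2\sqrt\theta-1)^2, & \frac9{16}\le\theta\le1,\\[2pt]
\theta^2, & \theta\ge1,
\end{cases}
\end{align}
for general Markov rules.

Behind \eqref{Edef} lies a bound on how much a scalar diffusion can remember about its own noise. Bounds of this type are known as fluctuation-response relations. The fluctuation-dissipation theorem \cite{K1966} covers reversible dynamics, and bounds of Cauchy--Schwarz or Cram\'er--Rao type cover general dynamics \cite{DS2020}. Our bound lies between the two and is sharp for time-dependent scalar drifts. Its proof adapts the contact-set argument of Krylov \cite{Kr1976} and Tso \cite{T1985}. The proof of sharpness borrows the idea of lamination from the calculus of variations \cite{M1999} and the perturbed test functions of Evans \cite{E1989}.

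We make three contributions:
\begin{enumerate}
\item For scalar diffusions with additive noise and Lipschitz drift, we find the smallest long-run variance compatible with a given covariance with the accumulated shock (Theorems \ref{thm:ineq} and \ref{thm:sharp}).
\item For constant demand, a time-independent price function with a non-degenerate $x_*$ and a large subsidy cap, we establish the three limits above (Theorem \ref{thm:main}). The horizon tends to infinity first, then the adjustment cost tends to zero, and then the noise.
\item For an affine price and an uncapped subsidy, we obtain \eqref{Edef} at every noise level. We prove that affine rules are long-run optimal among Markov rules above an explicit adjustment cost, and strictly suboptimal for small adjustment costs (Theorem \ref{thm:LQ}).
\end{enumerate}

Section \ref{sec:model} states the planner's problem and reduces it to a forward one. Section \ref{sec:diff} proves the inequality and its sharpness, and can be read independently. Section \ref{sec:value} applies these results to the subsidy problem and discusses an example.

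\section{Model}\label{sec:model}

In this section, we recall the planner's problem of \cite[Section 3]{CW2026} and rewrite its cost in terms of the forward process alone.

\subsection{The Stackelberg Mean Field Game}

Let $W$ be a one-dimensional Brownian motion, the common noise, with its augmented filtration. The constants $\delta,\sigma,c_a,c_I,c_p,\lambda$ are positive. Given a subsidy $v$, the mean capacity $X$, the marginal value of capacity $Y$ and the installation rate $\alpha$ in the producers' equilibrium satisfy
\begin{align}
dX_t&=(-\delta X_t+\alpha_t)\,dt+\sigma\,dW_t, & X_0&=\xi_0,\qquad \alpha_t=\frac{Y_t-c_I+v_t}{2c_a},\label{F}\\
dY_t&=(\delta Y_t+c_p-P(X_t))\,dt+Z_t\,dW_t, & Y_T&=0.\label{B}
\end{align}
Here $\delta$ is the decay rate of capacity, and $c_a,c_I,c_p$ are the adjustment, installation and production costs. Our $X,Y,\sigma,\lambda$ are denoted by $\mu^X,\mu^Y,\sigma^0,\lambda_d$ in \cite{CW2026}. The planner faces a demand $D$ and minimises
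\begin{align*}
J_T(v)=\E\int_0^T\left(\lambda(D-X_t)^2+\alpha_tv_t\right)dt,\qquad |v|\le S.
\end{align*}

\begin{Assumption}\label{A1}
The demand $D$ is constant, the price function $P:\R\to[0,P_{cap}]$ is Lipschitz and non-increasing, and $S>S_0:=c_I+(c_p+P_{cap})/\delta$.
\end{Assumption}

\begin{definition}
An \emph{adapted policy} is a progressively measurable process with values in $[-S,S]$. A \emph{Markov rule} is a policy $v(t,X_t)$, where $v:[0,T]\times\R\to[-S,S]$ is uniformly Lipschitz in $x$ and uniformly H\"older in $t$. We write $V_T^{\rm ad}$ and $V_T^{\rm M}$ for the infima of $J_T/T$ over these two classes.
\end{definition}

The Markov rules are those of the class $\mathbb V$ in \cite{CW2026}, except that we do not fix their Lipschitz and H\"older constants in advance. For an adapted policy, \eqref{F}--\eqref{B} has a unique square-integrable solution. Indeed, it is the first-order condition for the strictly concave and coercive problem
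\[
\sup_\alpha\E\int_0^T\Big(\int_0^{X_t}(P(x)-c_p)\,dx-(c_I-v_t)\alpha_t-c_a\alpha_t^2\Big)dt.
\]
For a Markov rule, it has a unique solution, and $Y_t=\phi(t,X_t)$ with $\phi$ bounded and Lipschitz in $x$, uniformly in $t$. See \cite[Section 3.2]{CW2026}, or apply \cite{D2002} to $(e^{\delta t}X_t,Y_t)$. Under a Markov rule, $X$ is therefore a diffusion with Lipschitz drift.

\begin{definition}
A \emph{time-homogeneous rule} is a bounded Lipschitz function $a:\R\to\R$ such that, on every horizon, some Markov rule induces $\alpha_t=a(X_t)$. We write $V_T^{\rm hom}$ for the infimum over such $a$ of $\lim_{T'\to\infty}J_{T'}/T'$. It does not depend on $T$.
\end{definition}

The limit in this definition exists by Lemma \ref{lem:primal} and Proposition \ref{prop:hom} below.

\subsection{Elimination of the Backward Equation}

We follow the primal approach to optimal taxation \cite{LS1983} and regard $\alpha$ as the control. Define the accumulated shock, its long-run variance and the static cost by
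\begin{align*}
O_t=\sigma\int_0^te^{-\delta(t-s)}dW_s,\qquad \Sigma=\frac{\sigma^2}{2\delta},\qquad \Psi(x)=\lambda(D-x)^2+(c_p+\delta c_I-P(x))x.
\end{align*}

\begin{Lemma}\label{lem:primal}
Let Assumption \ref{A1} hold. Every policy satisfies
\begin{align}\label{primal}
J_T=\E\int_0^T\left(\Psi(X_t)+P(X_t)O_t+2c_a\alpha_t^2\right)dt+c_I(\E X_T-\xi_0)+\xi_0\int_0^Te^{-\delta t}(\E P(X_t)-c_p)\,dt,
\end{align}
and the last two terms are bounded uniformly in $T$ and in the policy. Conversely, every progressively measurable $\alpha$ with $2c_a|\alpha|\le S-S_0$ is induced by an adapted policy. If $\alpha_t=a(t,X_t)$, where $a$ is Lipschitz in $(t,x)$ and $2c_a|a|\le S-S_0$, then it is induced by a Markov rule.
\end{Lemma}

\begin{proof}
(i) We have $v=2c_a\alpha+c_I-Y$ and
\begin{align}\label{Yrep}
Y_t=\E\Big[\int_t^Te^{-\delta(s-t)}(P(X_s)-c_p)\,ds\,\Big|\,\mathcal F_t\Big].
\end{align}
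By Fubini's theorem and \eqref{F},
\begin{align*}
\E\int_0^T\alpha_tY_t\,dt&=\E\int_0^T(P(X_s)-c_p)(X_s-\xi_0e^{-\delta s}-O_s)\,ds,\\
\E\int_0^T\alpha_t\,dt&=\E X_T-\xi_0+\delta\,\E\int_0^TX_t\,dt.
\end{align*}
As $\E O_s=0$, this gives \eqref{primal}. By \eqref{Yrep}, $|c_I-Y|\le S_0$. Hence $\alpha$ and $\E X_T$ are bounded uniformly in $T$ and in the policy.

(ii) Given $\alpha$, define $X$ by \eqref{F}, $Y$ by \eqref{Yrep} and $v=2c_a\alpha+c_I-Y$. Then $|v|\le S$ and \eqref{F}--\eqref{B} holds. In the feedback case, $Y_t=\phi(t,X_t)$ with
\[
\phi(t,x)=\E\int_0^{T-t}e^{-\delta u}\big(P(X^{t,x}_{t+u})-c_p\big)\,du.
\]
Drive the processes $u\mapsto X^{t,x}_{t+u}$ by one Brownian motion. Gr\"onwall's inequality then shows that $\phi$ is Lipschitz in $(t,x)$, and so is $v=2c_aa+c_I-\phi$.
\end{proof}

\begin{Assumption}\label{A2}
The function $\Psi$ has a unique global minimiser $x_*$. The price function is $C^2$ near $x_*$, and $k:=-P'(x_*)>0$, $K:=\Psi''(x_*)/2>0$. We set $\theta=k/(2K)$.
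\end{Assumption}

\begin{remark}
Near $x_*$ and for small $c_a$, the expected running cost in \eqref{primal} is close to
\[
\Psi(x_*)+K\,\E(X_t-x_*)^2-k\,\E[X_tO_t].
\]
The planner would thus like $X_t-x_*$ to follow $\theta O_t$. A Markov rule observes $X_t$ but not $O_t$.
\end{remark}

\section{A Sharp Inequality for Scalar Diffusions}\label{sec:diff}

Throughout this section, we choose units in which $\delta=\Sigma=1$ and consider
\begin{align}\label{norm}
dX_t=b(t,X_t)\,dt+\sqrt2\,dW_t,\qquad dO_t=-O_t\,dt+\sqrt2\,dW_t,\quad O_0=0.
\end{align}
The drift $b$ is Borel and Lipschitz in $x$ uniformly in $t$, with $b(\cdot,0)$ bounded. The variable $X_0$ is independent of $W$ and has a finite fourth moment. For $R\in(0,\infty]$ we write $x^R=(-R)\vee x\wedge R$, and we set
\begin{align}\label{moments}
m^2=\frac1T\int_0^T\E(X_t^R)^2dt,\qquad \kappa=\frac1T\int_0^T\E[X_t^RO_t]\,dt,\qquad \varpi=\frac1T\int_0^T\PP(|X_t|\ge R)\,dt.
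\end{align}
The main case is $R=\infty$, $\varpi=0$. The truncation is needed only for non-affine prices. Define
\begin{align*}
G(\kappa)=\begin{cases}\sqrt{32\kappa/27},&0\le\kappa\le\frac23,\\ \kappa(2-\kappa),&\frac23\le\kappa\le1,\\ 1,&\kappa\ge1,\end{cases}
\qquad\quad
\Phi(\kappa)=\frac{\kappa^2}{G(\kappa)}=\begin{cases}\sqrt{27/32}\,\kappa^{3/2},&0\le\kappa\le\frac23,\\ \kappa/(2-\kappa),&\frac23\le\kappa\le1,\\ \kappa^2,&\kappa\ge1.\end{cases}
\end{align*}
The function $\Phi$ is increasing, convex and $C^1$. The function $r\mapsto G(r^2)$ is non-decreasing, concave and $C^1$ on $[0,\infty)$, and
\begin{align}\label{envelope}
r^2(2-r^2)\le G(r^2),
\end{align}
because $r(2-r^2)$ attains its maximum $\sqrt{32/27}$ at $r^2=2/3$. We also put $\Phi_0(\kappa)=\kappa/(2-\kappa)$ for $0\le\kappa<2$, and $\Phi_0(\kappa)=\infty$ for $\kappa\ge2$.

\subsection{Rank Coordinates}

Let $Q$ be the standard normal quantile function, and let $I(p)$ be the standard normal density at $Q(p)$. Then
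\[
I'=-Q,\qquad Q'=1/I,\qquad \int_0^1Q^2dp=1,\qquad I(p)Q(p)\to0\ \text{ as } p\to0,1.
\]
Suppose that $b$ is smooth. For $t>0$, parabolic regularity and the strong maximum principle show that $X_t$ has a smooth positive density $f(t,\cdot)$. Let $x(t,p)$ be the $p$-quantile of $X_t$, and define
\begin{align*}
\rho(t,p)=f(t,x(t,p))=\frac1{x_p(t,p)},\qquad U(t,p)=\E\big[O_t\one_{\{X_t>x(t,p)\}}\big].
\end{align*}
Subscripts on deterministic functions denote partial derivatives.

\begin{Lemma}\label{lem:rank}
Let $b$ be smooth. The function $U$ is smooth on $(0,\infty)\times(0,1)$ and extends continuously by zero to the boundary. It satisfies $0\le U\le I$ and
\begin{align}\label{rank}
U_t+U=\rho^2U_{pp}+2\rho,\qquad\qquad \E[X_t^RO_t]=\int_{\{|x(t,p)|<R\}}\frac U\rho\,dp.
\end{align}
\end{Lemma}

\begin{proof}
Let $F(t,x)=\PP(X_t\le x)$ and $N(t,x)=\E[O_t\one_{\{X_t>x\}}]$. For $\psi\in C_c^\infty(\R)$, It\^o's formula applied to $O_t\int_{-\infty}^{X_t}\psi$ gives
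\[
\frac{d}{dt}\int N\psi\,dx=\int N\big(\psi''+(b\psi)'-\psi\big)dx+2\int f\psi\,dx.
\]
Thus $N_t=N_{xx}-bN_x-N+2f$, and $N$ is smooth for $t>0$. Similarly, $F_t=F_{xx}-bF_x$. Substituting $N=U(t,F)$ yields the equation for $U$.

Since $O_t$ is centred Gaussian and the event defining $U$ has probability $1-p$, we have $|U|\le\sqrt{1-e^{-2t}}\,I$. This gives the upper bound and the boundary values. The equation excludes a negative minimum, so $U\ge0$. Finally, $\E[X_t^RO_t]=\int_{-R}^RN\,dx$, and $dx=dp/\rho$.
\end{proof}

The drift has disappeared from \eqref{rank}. Choosing it amounts to choosing the coefficient $\rho$.

\subsection{The Upper Bound}

\begin{theorem}\label{thm:ineq}
For every drift $b$ as in \eqref{norm}, every $T>0$ and every $R\in(0,\infty]$,
\begin{align}\label{ineq}
0\le\kappa\le m\Big(\sqrt{G(\kappa)}+\sqrt\varpi+\frac1T\Big).
\end{align}
In particular, along any sequence of drifts with $T\to\infty$ and $\varpi\to0$, every finite limit point of $(m,\kappa)$ satisfies $m^2\ge\Phi(\kappa)$.
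\end{theorem}

\begin{proof}
We may assume that $R<\infty$ and that $b$ is smooth. Indeed, under mollification of $b$ the solutions converge in $L^2$, uniformly on $[0,T]$. Hence $m$ and $\kappa$ converge, and $\varpi$ is upper semicontinuous. Lemma \ref{lem:rank} now gives $\kappa\ge0$. We write $\langle\cdot\rangle$ for the average over $(0,T)\times(0,1)$.

(i) \emph{The contact set.} Let $u=e^tU$. Let $\bar u(t,\cdot)$ be the least concave majorant on $[0,1]$ of $\max_{s\le t}u(s,\cdot)$, and put $\bar U=e^{-t}\bar u$. The function $\bar u$ is continuous and non-decreasing in $t$. As $I$ is concave, $U\le\bar U\le I$. Set
\[
\mathcal C=\{(t,p)\in(0,T)\times(0,1):u=\bar u\},\qquad g=-\rho U_{pp},\qquad y=\langle\bar U_p^2\rangle.
\]
Equation \eqref{rank} reads $u_t=e^t\rho(2-g)$. On $\mathcal C$ we have $u_t\ge0$ and $u_{pp}\le0$, so that $0\le g\le2$ there.

(ii) We claim that
\begin{align}\label{area}
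y\le\langle g(2-g)\one_{\mathcal C}\rangle.
\end{align}
Fix $t\le T$. For $j\in\R$, put
\[
H(j)=\max_p\,(\bar u(t,p)-jp)=\max_{s\le t}\max_p\,(u(s,p)-jp),
\]
and let $\Omega=\{(j,h):(-j)_+<h<H(j)\}$. By concavity, $H(j)=\int_0^1(\bar u_p-j)_+dp$. We also have $\int_0^1\bar u_p\,dp=0$ and
\[
\int_\R\big((z-j)_+-(-j)_+-z\one_{\{j<0\}}\big)dj=\frac{z^2}2,\qquad z\in\R,
\]
with a non-negative integrand. Therefore $\Omega$ has area $\frac12\int_0^1\bar u_p(t,p)^2dp$.

Take $(j,h)\in\Omega$, and let $s$ be the first time at which $\max_p(u(s,p)-jp)=h$. Then $0<s<t$. A maximiser $p$ lies in $(0,1)$, because $h>(-j)_+$. The affine function $p'\mapsto h+jp'$ dominates $u(s',\cdot)$ for all $s'\le s$, and hence dominates $\bar u(s,\cdot)$. It follows that $(s,p)\in\mathcal C$ and $(j,h)=(u_p,u-pu_p)(s,p)$.

The map $(s,p)\mapsto(u_p,u-pu_p)$ has Jacobian $-u_tu_{pp}=e^{2s}g(2-g)$. By the area formula,
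\[
\int_0^1\bar U_p(t,p)^2dp\le\int_0^t2e^{-2(t-s)}\int_0^1\big(g(2-g)\one_{\mathcal C}\big)(s,p)\,dp\,ds.
\]
Integration in $t$ proves \eqref{area}.

(iii) Next, we claim that
\begin{align}\label{time}
\Big\langle\frac{\rho(2-g)}I\one_{\mathcal C}\Big\rangle\le\sqrt y+\frac1T.
\end{align}
Fix $p$. At almost every $t$ with $(t,p)\in\mathcal C$, the non-decreasing function $\bar u(\cdot,p)$ is differentiable, and its derivative is $u_t$ because $\bar u-u$ has a minimum there. Hence
\[
\int_0^T\rho(2-g)\one_{\mathcal C}\,dt\le\int_0^Te^{-t}\,d\bar u(t,p)\le I(p)+\int_0^T\bar U\,dt.
\]
We divide by $I$ and integrate in $p$. Since $\int_0^1\bar U/I\,dp=-\int_0^1\bar U_pQ\,dp$, the Cauchy--Schwarz inequality gives \eqref{time}.

(iv) Let $\mathcal A=\{(t,p):|x(t,p)|<R\}$. Then $(x^R)_p=\one_{\mathcal A}/\rho$ and $\langle\one_{\mathcal A}\rangle=1-\varpi$. Integrating by parts in $p$, we find
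\begin{align}\label{parts}
\Big\langle\frac I\rho\one_{\mathcal A}\Big\rangle=\langle x^RQ\rangle\le m,\qquad
\kappa\le\Big\langle\frac{\bar U}\rho\one_{\mathcal A}\Big\rangle=-\langle x^R\bar U_p\rangle\le m\sqrt y.
\end{align}
Put $w=m(\sqrt y+1/T)$, so that $\kappa\le w$. Let $r=\sqrt{2-g}$ on $\mathcal A\cap\mathcal C$ and $r=0$ elsewhere. The Cauchy--Schwarz inequality, \eqref{time} and \eqref{parts} give $\langle r\rangle^2\le w$. Since $g(2-g)\le1$, we obtain from \eqref{area}, \eqref{envelope} and Jensen's inequality that
\[
y\le\langle r^2(2-r^2)\rangle+\varpi\le G(\langle r\rangle^2)+\varpi\le G(w)+\varpi.
\]
Consequently,
\[
1\le m\,\frac{\sqrt{G(w)}+\sqrt\varpi+1/T}{w}.
\]
The fraction is decreasing in $w$, because $\sqrt{G(w)}/w=\Phi(w)^{-1/2}$. If $\kappa>0$, we may therefore replace $w$ by $\kappa$, which proves \eqref{ineq}.
\end{proof}

\subsection{Time-Homogeneous and Affine Drifts}

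Two natural classes of drifts obey a more restrictive bound. We first record that the initial condition is forgotten.

\begin{Lemma}\label{lem:forget}
Let $b=-x+\beta(t,x)$, with $\beta$ bounded, Lipschitz and periodic in $t$. Let $X,X'$ solve \eqref{norm} with two initial conditions. If $h_1,h_2$ are Borel functions of at most quadratic and linear growth respectively, then
\[
\E[h_1(X_t)+h_2(X_t)O_t]-\E[h_1(X_t')+h_2(X_t')O_t]\to0\qquad\text{as } t\to\infty.
\]
\end{Lemma}

\begin{proof}
The chain sampled at multiples of the period has the Lyapunov function $x^2$ and a continuous positive transition density. By Harris' theorem \cite{HM2011}, the total variation distance between the laws of $X_t$ and $X_t'$ tends to zero. By the Markov property at time $t-s$, the same holds for the laws of $(X_t,O_t-e^{-s}O_{t-s})$ and $(X_t',O_t-e^{-s}O_{t-s})$, for each fixed $s$. Fourth moments are bounded, because $X_t-O_t-e^{-t}X_0$ is bounded. We conclude by letting $t\to\infty$ and then $s\to\infty$.
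\end{proof}

\begin{Proposition}\label{prop:hom}
Let $b=-x+\beta(x)$, with $\beta$ bounded and Lipschitz. Then the expectations in Lemma \ref{lem:forget} converge as $t\to\infty$, and the limits of \eqref{moments} as $T\to\infty$ satisfy
\[
0\le\kappa\le m\Big(\sqrt{(\kappa(2-\kappa))_+}+\sqrt\varpi\Big).
\]
\end{Proposition}

\begin{proof}
By Lemma \ref{lem:forget}, we may take $X$ stationary and indexed by $\R$. Replacing $O_t$ by $\sqrt2\int_{-\infty}^te^{-(t-s)}dW_s$ changes it by $e^{-t}$ in $L^2$ and makes the pair stationary. This proves convergence.

For the stationary pair, the proof of Lemma \ref{lem:rank} gives a $C^2$ function $U(p)$ with $0\le U\le I$ and $U=\rho(2-g)$, where $g=-\rho U_{pp}$. Hence $\kappa=\int_0^1j\,dp$, with $j=(2-g)\one_{\{|x|<R\}}\ge0$. There are points $p_1\downarrow0$ with $U_p(p_1)\ge0$, and points $p_2\uparrow1$ with $U_p(p_2)\le0$. Integration by parts between them gives
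\[
\int_{p_1}^{p_2}U_p^2\,dp\le\int_{p_1}^{p_2}g(2-g)\,dp.
\]
In the limit, by Jensen's inequality,
\[
\int_0^1U_p^2\,dp\le\varpi+\int_0^1j(2-j)\,dp\le\varpi+\kappa(2-\kappa).
\]
The assertion follows from $\kappa=-\int_0^1x^RU_p\,dp$.
\end{proof}

\begin{Proposition}\label{prop:aff}
Let $b$ be affine in $x$, with time-dependent coefficients. Then, for all $T>0$ and $\vartheta\in(0,1]$,
\[
\frac1T\int_0^T\big(2\vartheta\Cov(X_t,O_t)-\Var X_t\big)dt\le(2\sqrt\vartheta-1)_+^2.
\]
\end{Proposition}

\begin{proof}
The functions $C=\Cov(X_t,O_t)$ and $V=\Var X_t$ solve $C'=(b_x-1)C+2$ and $V'=2b_xV+2$, and are positive for $t>0$. Put $g=C/V$ and $y=C^2/V$. Then $y(0+)=0$ and $y'=2(2g-g^2-y)$. With $r=1/g+\vartheta g\ge2\sqrt\vartheta\ge\vartheta$, we get
\[
2\vartheta C-V+\frac{\vartheta^2}4(y^2)'=y(2\vartheta r-r^2+2\vartheta)-\vartheta^2y^2\le2\vartheta y(2\sqrt\vartheta-1)-\vartheta^2y^2\le(2\sqrt\vartheta-1)_+^2.
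\]
It remains to integrate over $[0,T]$.
\end{proof}

\subsection{Sharpness and Travelling Waves}

We now show that every point of the curve $m^2=\Phi(\kappa)$ can be approached. The drifts are assembled from the following periodic patterns.

\begin{definition}
A \emph{cell} is a triple of smooth functions $L(\tau,z)>0$, $B(\tau,z)$ and $h(\tau)$, of period one in each variable, such that
\begin{align}\label{cell}
\int_0^1B(\tau,z)\,dz=1\ \text{ for all }\tau,\qquad \frac2L-\frac B{L^2}\ge h,\qquad \bar h>0.
\end{align}
Here $\bar h$ and $\bar L$ denote the means of $h$ and $L$ over all their variables.
\end{definition}

\begin{Lemma}\label{lem:cell}
For every cell and every $\epsilon>0$, there is a smooth, bounded, Lipschitz and time-periodic function $\beta$ such that, for $b=-x+\beta$ and every initial condition,
\[
\limsup_{t\to\infty}\E X_t^2\le\bar h\bar L^2+\epsilon,\qquad \liminf_{t\to\infty}\E[X_tO_t]\ge\bar h\bar L-\epsilon.
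\]
If $L$ is constant, then $\beta$ does not depend on time.
\end{Lemma}

\begin{proof}
(i) \emph{The drift.} Put $s=\sqrt{\bar h}$ and $q=s/I$. Fix a small $p_0>0$, and let $\Pi=[p_0,1-p_0]$. Let $\zeta:(0,1)\to[0,1]$ be smooth, compactly supported and equal to one on $\Pi$. For $n\in\mathbb N$, define
\[
\frac1{\rho(t,p)}=\frac{\zeta(p)\,s\,L(n^3t+np,\,n^2p)+1-\zeta(p)}{I(p)},\qquad x(t,p)=\int_{1/2}^p\frac{dp'}{\rho(t,p')}.
\]
Each $x(t,\cdot)$ is a diffeomorphism from $(0,1)$ onto $\R$, so we may define $b$ by $b(t,x(t,p))=x_t+\rho_p$. Near either endpoint, $\rho=I$ and $x=Q+c(t)$ with $c$ smooth and periodic, so that $b+x=c'+c$. Thus $\beta=b+x$ has the stated regularity.

The inverse $F(t,\cdot)$ of $x(t,\cdot)$ satisfies $F_t=-\rho x_t$, $F_x=\rho$ and $F_{xx}=\rho\rho_p$. Hence $F_t=F_{xx}-bF_x$. By Lemma \ref{lem:forget}, we may assume that $X_0$ has distribution function $F(0,\cdot)$. By uniqueness of bounded solutions, $X_t$ then has quantile function $x(t,\cdot)$ for all $t$, and Lemma \ref{lem:rank} holds with this $\rho$.

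(ii) \emph{A subsolution.} Choose smooth periodic functions $H(\tau)$ and $M(\tau,z)$ with $H'=h-\bar h$ and $M_{zz}=B-1$. Let $\gamma=2sI(p_0)$. On $[0,\infty)\times\Pi$, with $(\tau,z)=(n^3t+np,n^2p)$, set
\[
w=sI-\gamma+\frac{H(\tau)}{n^3q}-\frac{q\,M(\tau,z)}{n^4}.
\]
We have $sI=\bar h/q$ and $sI''=-q$. Therefore, uniformly on $[0,\infty)\times\Pi$,
\[
w_t+w=\frac hq-\gamma+\mathcal O(1/n),\qquad w_{pp}=-qB+\mathcal O(1/n).
\]
Since $\rho=1/(qL)$ on $\Pi$, condition \eqref{cell} gives
\[
\rho^2w_{pp}+2\rho=\frac1q\Big(\frac2L-\frac B{L^2}\Big)+\mathcal O(1/n)\ge w_t+w
\]
for large $n$. At the endpoints of $\Pi$, we have $w=-\gamma/2+\mathcal O(n^{-3})<0\le U$. The comparison principle yields $U\ge w-e^{-t}\sup|w|$ on $[0,\infty)\times\Pi$. As $U\ge0$ outside $\Pi$, \eqref{rank} implies
\begin{align}\label{lowcov}
\liminf_{t\to\infty}\E[X_tO_t]\ge\inf_t\int_\Pi\frac w\rho\,dp.
\end{align}

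(iii) \emph{Averaging.} The Fourier series of $L$ converges absolutely. In $L(n^3t+np,n^2p)$, the mode $(j,l)\ne(0,0)$ has frequency $jn+ln^2$ in $p$, which diverges as $n\to\infty$. In integrals against a smooth function over subintervals of $\operatorname{supp}\zeta$, we may thus replace $L$ by $\bar L$, with an error that vanishes uniformly in $t$ and in the subinterval.

The right-hand side of \eqref{lowcov} therefore converges to
\[
\int_\Pi q\bar L\,(sI-\gamma)\,dp=\bar h\bar L\big(1-2p_0-4I(p_0)|Q(p_0)|\big),
\]
which tends to $\bar h\bar L$ as $p_0\to0$. Likewise, $x(t,p)$ converges uniformly to a function of $p$ that equals $s\bar LQ$ on $\Pi$ and is bounded in modulus by $\max(1,s\bar L)|Q|$. The integral of its square tends to $\bar h\bar L^2$ as $p_0\to0$. We choose first $p_0$ small and then $n$ large.
\end{proof}

\begin{theorem}\label{thm:sharp}
For all $\kappa>0$ and $\epsilon>0$, there is a smooth, bounded, Lipschitz and time-periodic function $\beta$ such that, for $b=-x+\beta$ and every initial condition,
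\[
\limsup_{t\to\infty}\E X_t^2\le\Phi(\kappa)+\epsilon,\qquad\liminf_{t\to\infty}\E[X_tO_t]\ge\kappa-\epsilon.
\]
For $\kappa<2$, the same statement with $\Phi_0$ in place of $\Phi$ holds with a time-independent $\beta$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:cell}, it suffices to exhibit cells.

(i) For $0<\kappa<2$, take $B=1$, $L=1/(2-\kappa)$ and $h=\kappa(2-\kappa)$. Then $(\bar h\bar L,\bar h\bar L^2)=(\kappa,\Phi_0(\kappa))$. This proves the last assertion and the case $2/3\le\kappa\le1$.

(ii) For $\kappa>1$, take $B=1$ and a function $L=L(\tau)\ge1$ with mean $\kappa$ that equals one outside a set of measure $\varepsilon$. Let $h=2/L-1/L^2\in(0,1]$. Then $\bar h\ge1-\varepsilon$, so $(\bar h\bar L,\bar h\bar L^2)\to(\kappa,\kappa^2)$ as $\varepsilon\to0$.

(iii) For $\kappa<2/3$, put $d=\sqrt{3\kappa/2}\in(0,1)$. Let $\chi(\tau)\in[0,1]$ be smooth and periodic, equal to zero on an interval of length $d$ and to one outside the $\varepsilon$-neighbourhood of that interval. Let $A(z)>0$ be smooth and periodic, with $\int_0^1A=1$ and $\int_0^1\sqrt A\le\varepsilon^2$. Define
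\[
B=1-\chi+\chi A,\qquad L=\frac34\Big(1-\chi+\frac{\chi A}{\varepsilon^2}\Big)^{1/2}.
\]
The quantity $2/L-B/L^2$ equals $8/9$ where $\chi=0$. It is at least $-16\varepsilon^2/9$ where $\chi=1$, and at least $-16/9$ everywhere. Hence it has a smooth minorant $h(\tau)$ with $\bar h=8d/9+\mathcal O(\varepsilon)$.

Moreover, $L=3/4$ where $\chi=0$, and $\int_0^1L\,dz\le\frac34(\sqrt{1-\chi}+\varepsilon)$ for all $\tau$. Thus $\bar L=3d/4+\mathcal O(\varepsilon)$. As $\varepsilon\to0$,
\[
(\bar h\bar L,\bar h\bar L^2)\to\Big(\frac{2d^2}3,\frac{d^3}2\Big)=(\kappa,\Phi(\kappa)).\qedhere
\]
\end{proof}

\begin{remark}
The drift in step (iii) alternates between two phases. Where $\chi=0$, the process responds to the noise. Where $\chi=1$, it is held in one of many closely spaced wells. This preserves its rank, and hence what it has recorded, while taking up almost no space. The two phases travel as a wave through the distribution, so that the variance stays nearly constant in time. The wells play the part of the quantiser in \cite{W1968,MS1999}.
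\end{remark}

\section{The Value of Markov Subsidy Rules}\label{sec:value}

\subsection{General Price Functions}

We return to the units of Section \ref{sec:model} and prove our main result.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1} and \ref{A2}, with $\mathcal E$ given by \eqref{Edef},
\begin{align*}
\lim_{\sigma\to0}\ \lim_{c_a\to0}\ \lim_{T\to\infty}\ \frac{\Psi(x_*)-V_T^\bullet}{K\Sigma}=
\begin{cases}
\theta^2,&\bullet={\rm ad},\\
\mathcal E(\theta),&\bullet={\rm M},\\
(2\sqrt\theta-1)_+^2,&\bullet={\rm hom}.
\end{cases}
\end{align*}
Each of the two inner limits may be taken as an upper or as a lower limit.
\end{theorem}

\begin{proof}
(i) \emph{Three Legendre transforms.} The three claimed limits are the suprema over $\kappa>0$ of
\begin{align}\label{leg}
2\theta\kappa-\kappa^2,\qquad 2\theta\kappa-\Phi(\kappa),\qquad 2\theta\kappa-\Phi_0(\kappa),
\end{align}
respectively. Indeed, the second expression is maximal at $\kappa=\frac{512}{243}\theta^2$, $2-\theta^{-1/2}$ and $\theta$ in the three ranges of \eqref{Edef}. The third is maximal at $\kappa=(2-\theta^{-1/2})_+$.

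The processes $\tilde X_t=(X_{t/\delta}-x_*)/\sqrt\Sigma$ and $\tilde O_t=O_{t/\delta}/\sqrt\Sigma$ are in the units of Section \ref{sec:diff}, with horizon $\delta T$. The drift of $\tilde X$ is $-\tilde X+\beta$, where
\begin{align}\label{scale}
\alpha_{t/\delta}=\delta x_*+\delta\sqrt\Sigma\,\beta_t.
\end{align}
We call $(\Psi(x_*)-J_T/T)/(K\Sigma)$ the gain of a policy. Since $\E O_t=0$, we may replace $P(X_t)$ by $P(X_t)-P(x_*)$ in the product $P(X_t)O_t$ in \eqref{primal}.

(ii) \emph{Upper bounds.} Fix $\epsilon\in(0,K/2)$. The function $\Psi$ is coercive and satisfies Assumption \ref{A2}. Hence there are $r,c_1>0$ such that, for all $u\in\R$ and with $u^r$ the truncation of $u$ at $\pm r$,
\begin{align*}
\Psi(x_*+u)-\Psi(x_*)&\ge(K-\epsilon)(u^r)^2+2c_1\one_{\{|u|\ge r\}},\\
|P(x_*+u)-P(x_*)+ku^r|&\le\epsilon|u^r|+P_{cap}\one_{\{|u|\ge r\}}.
\end{align*}
Furthermore,
\[
P_{cap}|O_t|\one_{\{|u|\ge r\}}\le c_1\one_{\{|u|\ge r\}}+P_{cap}|O_t|\one_{\{P_{cap}|O_t|>c_1\}},
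\]
and the last term has expectation $o(\Sigma)$, uniformly in $t$. Let $m,\kappa,\varpi$ be the quantities \eqref{moments} for $(\tilde X,\tilde O)$, with $R=r/\sqrt\Sigma$. Dropping the term $2c_a\alpha^2$ from \eqref{primal}, we see that the gain of any policy is at most
\begin{align}\label{gain}
2\theta\kappa-m^2+\frac\epsilon K(m^2+m)-\frac{c_1\varpi}{K\Sigma}+o(1)+\frac{C(\sigma,c_a)}T.
\end{align}
Here $o(1)$ vanishes as $\sigma\to0$, uniformly in $c_a$, $T$ and the policy.

Take $\sigma\to0$, arbitrary values of $c_a$, and $T\to\infty$ so fast that the last term vanishes. For time-homogeneous rules, let $T\to\infty$ first. It suffices to consider policies with gain at least $-1$. Since $|\kappa|\le m$, \eqref{gain} shows that $m$ is eventually bounded by a constant independent of $\epsilon$, and that $\varpi\to0$.

Every limit point of $(m,\kappa)$ satisfies $m^2\ge\kappa^2$. For Markov rules, it satisfies $\kappa\ge0$ and $m^2\ge\Phi(\kappa)$, by Theorem \ref{thm:ineq}. For time-homogeneous rules, it satisfies $\kappa\ge0$ and $m^2\ge\Phi_0(\kappa)$, by Proposition \ref{prop:hom}. Letting $\epsilon\to0$ bounds the three gains by the suprema of \eqref{leg}.

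(iii) \emph{Lower bounds.} Fix $\kappa,\epsilon>0$, with $\kappa<2$ in the time-homogeneous case. For Markov and time-homogeneous rules, let $\beta$ be the corresponding feedback from Theorem \ref{thm:sharp}. For adapted policies, take $\beta=A'+A$, where
\[
A_t=(\kappa-1)\int_0^tne^{-n(t-s)}\big((-n)\vee\tilde O_s\wedge n\big)\,ds.
\]
This $\beta$ is bounded, $\tilde X_t=e^{-t}\tilde X_0+\tilde O_t+A_t$, and $\sup_t\E|\tilde O_t+A_t-\kappa\tilde O_t|^2\to0$ as $n\to\infty$. For large $n$, the conclusion of Theorem \ref{thm:sharp} therefore holds with $\kappa^2$ in place of $\Phi(\kappa)$.

In each case, the rate $\alpha$ defined by \eqref{scale} is bounded and does not depend on $c_a$. By Lemma \ref{lem:primal}, it is induced by a policy of the required class once $c_a$ is small, and the term $2c_a\alpha^2$ vanishes as $c_a\to0$. Finally, for $u,z\in\R$,
\[
\big|\Psi(x_*+u)-\Psi(x_*)+(P(x_*+u)-P(x_*))z-Ku^2+kuz\big|\le\omega(u)(u^2+z^2),
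\]
where $\omega$ is bounded and $\omega(u)\to0$ as $u\to0$. As $\limsup_t\E\tilde X_t^4$ is bounded independently of $\sigma$, this error contributes $o(1)$ to the gain as $\sigma\to0$. The limiting gain is thus at least the corresponding expression in \eqref{leg} minus $(1+2\theta)\epsilon$. We let $\epsilon\to0$ and optimise over $\kappa$.
\end{proof}

\begin{Cor}\label{cor}
In the limit of Theorem \ref{thm:main}, Markov rules achieve the gain of adapted policies if and only if $\theta\ge1$. Time-homogeneous rules achieve the gain of Markov rules if and only if $9/16\le\theta\le1$.
\end{Cor}

\begin{proof}
On $(0,\infty)$ we have $\kappa^2\le\Phi\le\Phi_0$. The first inequality is strict exactly for $\kappa<1$, and the second exactly for $\kappa\notin[2/3,1]$. We compare these ranges with the maximisers in step (i) above, noting that $\mathcal E(\theta)>0$.
\end{proof}

\begin{exam}[Capped inverse price]
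Let $P(x)=p_0+p_1/x$ for $x\ge x_c:=p_1/(P_{cap}-p_0)$, and $P(x)=P_{cap}$ otherwise. Up to a negligible shift, this is the price function of \cite[Example 2]{CW2026} with exponent one. The map $x\mapsto xP(x)$ is concave, so $\Psi$ is strictly convex. If
\[
x_*=D+\frac{p_0-c_p-\delta c_I}{2\lambda}>x_c,
\]
then Assumption \ref{A2} holds with $\theta=p_1/(2\lambda x_*^2)$.

Take the values $P_{cap}=300$, $p_0=30$, $p_1=405000$, $D=1500$, $c_p=5.65$, $c_I=37.35$ and $\delta=0.005$ used there. For $\lambda=0.5$, we find $\theta\approx0.17$. Markov rules then obtain about $24\%$ of the gain of adapted policies, and time-homogeneous rules obtain none of it. For $\lambda=0.005$, we find $\theta\approx2.64$, and the two shares are $100\%$ and about $73\%$. These are limiting shares. They require a larger cap $S$ and a longer horizon than the simulations of \cite{CW2026}.
\end{exam}

\subsection{Affine Price Functions}

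We now replace Assumption \ref{A1} by $P(x)=p_0-kx$ with $k>0$, and $S=\infty$. The demand may be any bounded measurable function of time, which includes the seasonal demand of \cite{CW2026}. The game is then linear-quadratic-Gaussian. We put
\[
K=\lambda+k,\qquad\theta=\frac k{2K}<\frac12,\qquad\eta=\frac{2c_a\delta^2}K.
\]
Adapted policies are now the square-integrable ones. We call a policy a Markov rule if $v_t$ and $Y_t$ are Borel functions of $(t,X_t)$ that are uniformly Lipschitz in $x$ and bounded at $x=0$. We call it affine if these functions are affine in $x$, with coefficients that may depend on time. By \eqref{Yrep}, it is equivalent to impose the same condition on $\alpha$.

Let $V_T^{\rm aff}$ be the infimum of $J_T/T$ over affine rules, and let $V_T^0$ be the optimal average cost of the deterministic problem with $\sigma=0$. Set $\Gamma_T^\bullet=(V_T^0-V_T^\bullet)/(K\Sigma)$ and
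\[
\gamma(\eta)=\max_{0<\nu\le1}\Big\{\frac{4\theta\nu}{1+\nu}-\nu-\eta\frac{(1-\nu)^2}\nu\Big\}.
\]

\begin{theorem}\label{thm:LQ}
For an affine price, an uncapped subsidy and every $\sigma>0$, the following hold.
\begin{enumerate}
\item[(a)] For every $c_a>0$, $\lim_{T\to\infty}\Gamma_T^{\rm aff}=\gamma(\eta)$.
\item[(b)] If $6c_a\delta^2\ge\lambda+k/9$, then also $\lim_{T\to\infty}\Gamma_T^{\rm M}=\gamma(\eta)$.
\item[(c)] As $c_a\to0$, the upper and lower limits in $T$ of $\Gamma_T^{\rm ad}$, $\Gamma_T^{\rm M}$ and $\Gamma_T^{\rm aff}$ converge, respectively, to
\[
\theta^2\ >\ \Big(\frac{32}{27}\Big)^2\theta^3\ >\ (2\sqrt\theta-1)_+^2.
\]
\end{enumerate}
In particular, for small $c_a$ and all large $T$, some Markov rule improves on every affine rule by an amount proportional to $T$.
\end{theorem}

\begin{proof}
(i) Identity \eqref{primal} remains valid, with a time-dependent $\Psi$. As $\Psi$ is quadratic and $P$ is affine, $J_T$ is the sum of the deterministic cost of the rate $\E\alpha$ and of
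\[
\int_0^T\big(K\Var X_t-k\Cov(X_t,O_t)+2c_a\Var\alpha_t\big)dt.
\]
Adding a bounded deterministic function to the process $\alpha$ preserves each class of policies, so the two parts can be minimised separately. Rescale $X-\E X$ as in the proof of Theorem \ref{thm:main}, and write its drift as $-\tilde X+\beta$. Then
\[
\Gamma_T^\bullet=\sup\,(2\theta\kappa-\nu-\eta w),
\]
where $\kappa,\nu,w$ are the averages of $\Cov(\tilde X_t,\tilde O_t)$, $\Var\tilde X_t$ and $\Var\beta_t$ over $[0,\bar T]$, with $\bar T=\delta T$.

Since $\kappa\le\sqrt\nu$, these three quantities are bounded along any sequence of policies with $T\to\infty$ and gains bounded from below. It suffices to bound the gain at their limit points.

(ii) Choose $T'\in[\bar T-\sqrt{\bar T},\bar T]$ with $\Var\tilde X_{T'}\le\nu\sqrt{\bar T}$. Integrating
\[
\frac d{dt}\Var\tilde X_t=2\big(1-\Var\tilde X_t+\Cov(\tilde X_t,\beta_t)\big)
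\]
over $[0,T']$ gives $\sqrt{\nu w}\ge1-\nu-(1+\nu/2)/\sqrt{\bar T}$. At a limit point, therefore, $\nu>0$ and $w\ge(1-\nu)_+^2/\nu$.

(iii) Consider a limit point of affine rules. If $\nu\le1$, Proposition \ref{prop:aff} with $\vartheta=(1+\nu)^2/4$ gives $\kappa\le2\nu/(1+\nu)$, so the gain is at most $\gamma(\eta)$. If $\nu>1$, the gain is at most $2\theta\sqrt\nu-\nu\le2\theta-1\le\gamma(\eta)$. Conversely, the drift $-x/\nu$ has long-run variance $\nu$, with $\kappa=2\nu/(1+\nu)$ and $w=(1-\nu)^2/\nu$. This proves (a).

(iv) For Markov rules, Theorem \ref{thm:ineq} with $R=\infty$ bounds the gain at a limit point by
\[
F(\nu)=2\theta\,\Phi^{-1}(\nu)-\nu-\eta\frac{(1-\nu)_+^2}\nu.
\]
The function $F$ is concave, and $\Phi^{-1}(\nu)=2\nu/(1+\nu)$ on $[1/2,1]$. We have $F'(1)=\theta-1<0$ and
\[
F'(1/2)=\frac{16\theta}9-1+3\eta=\frac{6c_a\delta^2-\lambda-k/9}K.
\]
Under the condition in (b), $F$ thus attains its maximum in $[1/2,1]$, and that maximum is at most $\gamma(\eta)$. Together with (a), this proves (b).

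(v) The bounds $\nu\ge\kappa^2$ and $\nu\ge\Phi(\kappa)$ give the upper bounds $\theta^2$ and $\mathcal E(\theta)$ in (c). The bounded controls from step (iii) of the proof of Theorem \ref{thm:main} give matching lower bounds as $\eta\to0$, since centring preserves covariances and does not increase second moments. Finally, $\gamma(\eta)\to(2\sqrt\theta-1)_+^2$ as $\eta\to0$. The strict inequalities follow as in Corollary \ref{cor}, because $\theta<9/16$.
\end{proof}

\begin{remark}
(i) Without a cap, the extended HJB system of \cite{CW2026} prescribes the subsidy $(c_I-V_x-\phi)/2$. A solution with $V$ quadratic and $\phi$ affine in $x$ yields an affine rule. By Theorem \ref{thm:LQ}, this rule does not minimise the planner's cost over Markov rules when $c_a$ is small and $T$ is large.

(ii) Our upper bounds on the gain do not depend on the Lipschitz constant of the rule. The rules that we construct to approach them for $\theta\notin[9/16,1]$ oscillate increasingly fast, and we do not claim the same value under a prescribed Lipschitz bound. We have not determined the optimal Markov rule on a fixed finite horizon, nor the exact adjustment cost at which affine rules cease to be optimal.
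\end{remark}

\end{document}
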